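\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\ALG}{ALG}
\DeclareMathOperator{\LB}{LB}
\DeclareMathOperator{\myspan}{span}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\apr}{\overline{\mathrm{pr}}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\RSiC}{\textit{RSiC}\xspace}
\newcommand{\FF}{\textit{FirstFit}\xspace}
\newcommand{\AF}{\textit{AnyFit}\xspace}
\newcommand{\HA}{\textit{HA}\xspace}
\newcommand{\Band}{\textit{Band}\xspace}
\newcommand{\Pool}{\textit{Pool}\xspace}

\title{The Competitive Ratio of Clairvoyant Server Renting\\ for Multi-Parameter Jobs}
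\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the clairvoyant version of Renting Servers in the Cloud (\RSiC), jobs with $d$-dimensional sizes and durations in $[1,\mu]$ arrive online and announce their finishing times. Each job must be placed on a server at once and for good, and the cost is the total time for which servers are rented. The best known competitive ratio is $O(d\sqrt{\log\mu})$. We show that, for all $d\ge1$ and $\mu\ge1$, the optimal competitive ratio is
\[
\Theta\left(d+\min\left\{\frac{\log\mu}{\log 2d},\ \sqrt{d\log\mu}\right\}\right).
\]
The upper bound is attained by a deterministic algorithm that does not know $\mu$. The lower bound holds for randomized algorithms against an oblivious adversary. In particular, the ratio stays $\Theta(d)$, as if all durations were equal, for all $\mu\le(2d)^{O(d)}$.

This answers two questions of Li, Masoori, Narayanan and Pankratov in the negative: $\Omega(d\sqrt{\log\mu})$ is not a lower bound for clairvoyant algorithms, and no randomized clairvoyant algorithm has a ratio bounded independently of $\mu$, even for $d=1$.
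\end{abstract}

\section{Introduction}

Online bin packing charges one unit for every bin. A cloud provider faces a different bill: its items are virtual machines that come and go, and it pays for a server for as long as the server hosts anything. Minimizing this bill is the problem known as \emph{Renting Servers in the Cloud} (\RSiC), or \emph{MinUsageTime Dynamic Bin Packing}~\cite{LTC,KL}. Since a virtual machine needs several resources, its size is naturally a vector with $d$ coordinates~\cite{MAMR}. The problem is called \emph{clairvoyant} if the finishing time of a job is revealed when the job arrives.

An online algorithm for this problem has two difficulties. It must combine vectors well, and it must keep long jobs from being scattered over many servers. Each difficulty has been studied alone. Without time, the problem is online vector bin packing, whose competitive ratio is $d$ up to polylogarithmic factors~\cite{GGJY,ACKS,BC}. With one resource, the optimal deterministic ratio is $\Theta(\sqrt{\log\mu})$, where $\mu$ is the ratio of the longest to the shortest duration~\cite{AV}.

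Li, Masoori, Narayanan and Pankratov~\cite{LMNP} raised the question of how the two difficulties interact. They proved a direct-sum theorem: a natural lifting of one-dimensional algorithms to $d$ dimensions multiplies the competitive ratio by exactly $d$. This gives an upper bound of $O(d\sqrt{\log\mu})$. Their lower bounds were $\Omega(\max\{\sqrt{\log\mu},d/\log^2d\})$ for deterministic algorithms and $\Omega(d/\log^2d)$ for randomized ones. They asked whether the product $d\sqrt{\log\mu}$ is unavoidable, and whether randomization gives a constant ratio when $d=1$.

\subsection*{Our contributions}

We determine the competitive ratio of clairvoyant \RSiC up to an absolute constant factor. Logarithms are to base $2$.

\begin{theorem}\label{thm:main}
For all $d\ge1$ and $\mu\ge1$, the optimal competitive ratio of clairvoyant $d$-dimensional \RSiC with durations in $[1,\mu]$ is
\[
\Theta\left(d+\min\left\{\frac{\log\mu}{\log 2d},\ \sqrt{d\log\mu}\right\}\right).
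\]
The upper bound holds for the strict ratio of a deterministic algorithm that does not know $\mu$. The lower bound holds for the asymptotic ratio of every randomized algorithm against an oblivious adversary.
\end{theorem}

There are therefore three regimes.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|}
\hline
Range of $\mu$ & Optimal ratio\\
\hline
$\log\mu\le d\log 2d$ & $\Theta(d)$\\
$d\log 2d\le\log\mu\le d\log^2 2d$ & $\Theta(\log\mu/\log 2d)$\\
$d\log^2 2d\le\log\mu$ & $\Theta(\sqrt{d\log\mu})$\\
\hline
\end{tabular}
\end{center}
The proof has the following parts.

\begin{itemize}
\item A simple algorithm, \Band, has ratio $O(d+\sqrt{d\log\mu})$. It is a variant of the algorithm of Azar and Vainstein~\cite{AV} whose thresholds depend on $d$. It already shows that the product bound is not optimal.

\item A second algorithm, \Pool, has ratio $O(d+\log\mu/\log2d)$. This is the main technical contribution. \Pool lets jobs of very different durations share a set of servers. Its core is a deterministic rule that packs temporary vectors of small $\ell_1$ norm into a number of servers proportional to their peak load, provided that the pool is large and the departures follow a known layered order (Lemma~\ref{lem:list}). The constant in this bound is very large, and \Pool is not meant for practical use.

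\item Every randomized algorithm has ratio $\Omega(\min\{\log\mu/\log2d,\sqrt{d\log\mu}\})$. The hard input consists of independent, identically distributed bursts of jobs. For $d=1$ this extends the $\Omega(\sqrt{\log\mu})$ bound of~\cite{AV} to randomized algorithms.
\end{itemize}

The remaining term, $\Omega(d)$, concerns ordinary online vector bin packing. We include a direct proof of it so that no logarithmic factor is lost.

\subsection*{Organization}

Section~\ref{sec:previous} reviews earlier results and the techniques we borrow, and Section~\ref{sec:prelim} sets up notation. Sections~\ref{sec:band} and~\ref{sec:pool} present \Band and \Pool. Section~\ref{sec:lower} contains the lower bounds and completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} lists some open problems.

\section{Previous Work}\label{sec:previous}

For online vector bin packing, Garey et al.~\cite{GGJY} proved that \FF has asymptotic ratio at most $d+0.7$. Azar et al.~\cite{ACKS} obtained a nearly linear lower bound from the online coloring construction of Halld\'orsson and Szegedy~\cite{HS}. Lower bounds that allow an additive term depending on $d$ were given by Bansal and Cohen~\cite{BC} and by Balogh et al.~\cite{BCEL}.

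Li, Tang and Cai~\cite{LTC} introduced one-dimensional \RSiC. Without clairvoyance, deterministic algorithms cannot beat the ratio $\mu$~\cite{KL}. Murhekar et al.~\cite{MAMR} introduced the $d$-dimensional problem. They showed that \FF is $((\mu+2)d+1)$-competitive and that every \AF algorithm has ratio at least $(\mu+1)d$.

The clairvoyant problem was studied by Ren and Tang~\cite{RT}. Azar and Vainstein~\cite{AV} gave the $O(\sqrt{\log\mu})$-competitive Hybrid Algorithm (\HA) and a matching lower bound, and Buchbinder et al.~\cite{BFMMN} refined both in terms of the average load. The adversaries in these two papers watch the number of open servers, so their arguments do not apply to randomized algorithms against an oblivious adversary. In $d$ dimensions, the first clairvoyant bounds are those of Li et al.~\cite{LMNP} quoted above. Lee and Tang~\cite{LT} recently analyzed two other $d$-dimensional versions of \HA and again obtained $O(d\sqrt{\log\mu})$. We know of no better published bound.

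We use several known techniques. The division of jobs by a threshold on the load of their category is from \HA. Bursts of jobs with doubling durations appear in the lower bound of~\cite{AV}, where the adversary ends each burst adaptively. Our offline solution uses the covering argument of~\cite[Section~3.1]{BFMMN}. The two shifted grids of Section~\ref{sec:prelim} are the ``one-third trick'' of harmonic analysis; see, e.g.,~\cite{Mei}. Choosing item sizes by binary search is a standard device in packing lower bounds; see~\cite{BCEL} for its use with vectors.

Lemma~\ref{lem:list} uses exponential potentials, as is usual in online load balancing~\cite{AAFPW}, and a greedy balancing step in the style of Blackwell~\cite{Blackwell}. The standard ways of applying such potentials do not suffice here. Treating time steps as extra coordinates, as in~\cite{AKPPW}, introduces a dependence on $\log\mu$. Also, for vectors of unrestricted $\ell_1$ norm, online load balancing loses a factor that grows with $d$ even without departures~\cite{IKKP}.

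\section{Notation and Preliminaries}\label{sec:prelim}

Let $[n]=\{1,\dots,n\}$. An input $\sigma$ is a finite sequence of jobs $r=(a(r),f(r),s(r))$, revealed one at a time in nondecreasing order of the arrival time $a(r)$. The size $s(r)$ is a nonzero vector in $[0,1]^d$. Zero entries are allowed, as in the lower bounds of~\cite{LMNP}. The job is \emph{active} during $[a(r),f(r))$. Its \emph{duration} is $\ell(r)=f(r)-a(r)\in[1,\mu]$, and its \emph{weight} is $w(r)=\norm{s(r)}_1$.

When a job is revealed, it must be assigned irrevocably to a server. The active jobs on a server must always have total size at most $1$ in every coordinate. The cost of a server is the measure of the set of times at which it has an active job. We may thus reuse a server after an idle period, which is the same as renting a new one.

An algorithm is \emph{asymptotically $\rho$-competitive} if $\Ex[\ALG(\sigma)]\le\rho\OPT(\sigma)+c$ for every $\sigma$. Here the expectation is over the random choices of the algorithm, and $c$ may depend on $d$ and $\mu$. It is \emph{strictly} $\rho$-competitive if $c=0$.

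Let $s(\sigma,t)$ be the total size of the jobs active at time $t$. Let $\myspan(\sigma)$ be the measure of the set of times at which some job is active, and put
\[
\LB(\sigma)=\int\big\lceil\norm{s(\sigma,t)}_\infty\big\rceil\,dt .
\]
All our upper bounds are proved against $\LB$. The next proposition is standard~\cite{MAMR,LMNP}.

\begin{proposition}\label{prop:lb}
We have $\myspan(\sigma)\le\LB(\sigma)\le\OPT(\sigma)$ and $\sum_r w(r)\ell(r)\le d\cdot\LB(\sigma)$.
\end{proposition}

\begin{proof}
At time $t$, every solution uses at least $\lceil\norm{s(\sigma,t)}_\infty\rceil$ servers, and this number is at least $1$ if a job is active. Moreover, $\sum_rw(r)\ell(r)=\int\norm{s(\sigma,t)}_1dt\le d\int\norm{s(\sigma,t)}_\infty dt$.
\end{proof}

The \emph{level} of a job $r$ is the integer $i=i(r)$ with $2^i/6<\ell(r)\le2^i/3$. All levels lie in $[L]$, where
\[
L=\lceil\log3\mu\rceil .
\]
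For $\gamma\in\{0,1\}$ and $i\ge0$, let $\Gamma_i^\gamma=2^i(\mathbb Z+(-1)^i\gamma/3)$. A \emph{cell} of level $i$ in grid $\gamma$ is an interval $[x,x+2^i)$ with $x\in\Gamma_i^\gamma$.

\begin{lemma}\label{lem:grid}
We have $\Gamma^\gamma_{i+1}\subseteq\Gamma^\gamma_i$. For every job $r$, one of the two grids has a cell $I(r)$ of level $i(r)$ that contains $[a(r),f(r))$.
\end{lemma}

\begin{proof}
The inclusion follows from $2(x+(-1)^{i+1}\gamma/3)=(2x-(-1)^i\gamma)+(-1)^i\gamma/3$. A point of $\Gamma_i^0$ and a point of $\Gamma_i^1$ are at distance at least $2^i/3$. So for $i=i(r)$, the open interval $(a(r),f(r))$ misses one of these two sets.
\end{proof}

Our algorithms choose such a cell $I(r)$ when $r$ arrives, and serve the two grids on separate servers. Removing jobs cannot increase $\LB$, so this loses a factor of at most $2$. \emph{We therefore describe and analyze each algorithm for a single grid}, written $(\Gamma_i)_{i\ge0}$. The \emph{jobs of a cell} $I$ are the jobs $r$ with $I(r)=I$.

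\section{Beating the Direct Sum}\label{sec:band}

Fix thresholds $\tau_i\in(0,1]$ for $i\ge1$. Call a job $r$ \emph{light} if the jobs of $I(r)$ revealed so far, including $r$, have total weight at most $\tau_{i(r)}$. Otherwise call it \emph{heavy}. The light jobs of a cell of level $i$ have total weight at most $\tau_i$.

Both of our algorithms pack the heavy jobs of each cell by \FF, ignoring departures, on servers that belong to that cell alone.

\begin{lemma}\label{lem:heavy}
The servers of the heavy jobs cost at most $12d\cdot\LB(\sigma)/\min_{i\le L}\tau_i$.
\end{lemma}

\begin{proof}
Consider a cell $I$ of level $i$ that has a heavy job. Its jobs have total weight $W>\tau_i$. Any two of its servers together receive weight more than $1$, so it has at most $\max\{1,2W\}\le2W/\tau_i$ servers. Each costs at most $2^i$, and $2^i<6\ell(r)$ for every job $r$ of $I$. The cell therefore costs at most $(12/\tau_i)\sum_{r:I(r)=I}w(r)\ell(r)$. Sum over the cells and apply Proposition~\ref{prop:lb}.
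\end{proof}

\noindent\textbf{\Band:} Cut the levels $1,2,3,\dots$ into consecutive bands: first $d$ bands of width $1$, then $d$ bands of width $2$, and so on. If level $i$ lies in a band of width $g$, set $\tau_i=1/g$. Use one server per band for all light jobs of that band.

\begin{theorem}\label{thm:band}
\Band respects all capacities and costs at most $26(d+\sqrt{2dL})\LB(\sigma)$. Hence it is strictly $O(d+\sqrt{d\log\mu})$-competitive.
\end{theorem}

\begin{proof}
A time $t$ lies in one cell of each level. So the active light jobs of a band of width $g$ have total weight at most $g\cdot(1/g)=1$, and they fit on one server.

Now let $g$ be the width of the band that contains level $L$. Then $dg(g-1)/2<L$, so $g\le1+\sqrt{2L/d}$. The light jobs use at most $dg$ servers, each of cost at most $\myspan(\sigma)$. By Lemma~\ref{lem:heavy}, the total cost is at most $13dg\cdot\LB(\sigma)$ for each of the two grids.
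\end{proof}

\section{Sharing Servers Across Time Scales}\label{sec:pool}

To pay only $O(d)\cdot\LB(\sigma)$ for the heavy jobs in Lemma~\ref{lem:heavy}, we need a constant threshold. Throughout this section it is
\[
\theta=2^{-14}.
\]
We will cut the levels into blocks of $\Theta(\log2d)$ levels. The light jobs of a block may now have weight of order $\log2d$, and we cannot afford that many servers. We can afford a number of servers proportional to the peak $\ell_\infty$ load of the block, as Section~\ref{sec:cost} shows. To pack this tightly, we let many blocks share their servers. We first isolate the packing problem that arises.

\subsection{Packing a layered list}

Let $B\ge\max\{2^{17},2\ln d\}$ and $N\ge B^{38}$ be integers, and put $n=B^{32}$ and $q=B^7$. An adversary maintains a list of jobs, which is initially empty. In each step it either deletes the \emph{first} job of the list or inserts a new job at an \emph{arbitrary} position. On insertion it reveals the position, the size and a \emph{layer} in $[q]$ for the new job. It must obey the following rules at all times.
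\begin{itemize}
\item[(L1)] Layers are nondecreasing along the list, and the list has at most $n$ jobs of each layer.
\item[(L2)] Every job has weight at most $\theta$.
\item[(L3)] The jobs in the list have total size at most $\theta N$ in every coordinate.
\end{itemize}

\begin{lemma}\label{lem:list}
There is a deterministic online algorithm that assigns each inserted job irrevocably to one of $N$ servers so that, at all times, the jobs of the list on any one server have total size at most $1$ in every coordinate.
\end{lemma}

The number of steps is unbounded, and a deletion may increase the potential that we use. So we will not follow the potential from step to step. We will instead bound it for each fixed list, by adding the jobs of that list in their order of insertion. When a job is placed, the algorithm does not know which of the current jobs will survive. It does know that they form a suffix of the list, and up to a part of one layer there are only $q$ possibilities. It guards against all of them at once.

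\begin{proof}[Proof of Lemma~\ref{lem:list}]
\emph{Types.} A \emph{type} is a pair $z=(j,p)$ with $j\in[d]$ and $p$ an integer such that $2^{14}\le2^p<32B$. The set $\cT$ of types satisfies $\ln|\cT|\le\ln(dB)\le B$. For a job $r$, let
\[
S(r)=\{(j,p)\in\cT:\ 2^{-p-1}<s(r)_j\le2^{-p}\}.
\]
By (L2), every entry of $s(r)$ larger than $1/(32B)$ is represented in $S(r)$, and
\begin{equation}\label{eq:job}
\sum_{(j,p)\in S(r)}2^{-p}\le2\theta .
\end{equation}

Put $C=2^{12}$. For a set $Y$ of assigned jobs, let $x_{k,z}(Y)$ be the number of jobs $r\in Y$ on server $k$ with $z\in S(r)$. Let
\[
x_z(Y)=\sum_{k\in[N]}x_{k,z}(Y),\qquad y_{k,z}(Y)=x_{k,z}(Y)-\frac CN\,x_z(Y).
\]
If $Y$ is a subset of the list, then (L3) gives, for every $j$,
\begin{equation}\label{eq:mean}
\frac CN\sum_p2^{-p}x_{(j,p)}(Y)\le2C\theta=\frac12 .
\end{equation}

\emph{Potential and prices.} For $y\in\mathbb R^{[N]\times\cT}$ define
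\[
\Phi_z(y)=\frac1N\sum_{k\in[N]}e^{y_{k,z}},\qquad G(y)=\frac1B\ln\sum_{z\in\cT}e^{B\Phi_z(y)} .
\]
Then $\Phi_z\le G$ for all $z$, and $G(0)=1+(\ln|\cT|)/B\le2$. The partial derivatives are
\begin{equation}\label{eq:grad}
\partial_{k,z}G(y)=\pi_z(y)\,\frac{e^{y_{k,z}}}N,\qquad\text{where}\quad\pi_z(y)=\frac{e^{B\Phi_z(y)}}{\sum_{z'}e^{B\Phi_{z'}(y)}} .
\end{equation}
The \emph{price} of server $k$ for job $r$, and the average price, are
\[
\pr(y,r,k)=\sum_{z\in S(r)}\partial_{k,z}G(y),\qquad\apr(y,r)=\frac1N\sum_{k\in[N]}\pr(y,r,k).
\]
Prices are nonnegative. When a set $Y$ appears in place of $y$ in these functions, it stands for $y(Y)$.

\emph{The algorithm.} For each layer $\lambda$ we keep a vector $D_\lambda\in\mathbb R^q$. It starts at $0$ and is reset to $0$ whenever a job of layer $\lambda$ is deleted.

Suppose that a job $r$ of layer $\lambda$ is inserted, and let $X$ be the list just before the insertion. Let $X^{>c}$ be the set of jobs of $X$ in layers above $c$. By (L1) it is a suffix of $X$; suffixes include $X$ and the empty list. Call server $k$ \emph{admissible} if
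\begin{itemize}
\item[(A1)] $y_{k,(j,p)}(Y)\le2p$ for every $(j,p)\in S(r)$ and every suffix $Y$ of $X$;
\item[(A2)] it has no job of $X$ from layer $\lambda$;
\item[(A3)] it has fewer than $8B$ jobs of $X$;
\item[(A4)] $\pr(X^{>\lambda},r,k)\le8\,\apr(X^{>\lambda},r)$.
\end{itemize}
Define $v(k)\in\mathbb R^q$ by $v(k)_c=\pr(X^{>c},r,k)$, and let $\hat v$ be the average of $v(k)$ over the admissible servers. By averaging, some admissible $k$ satisfies $\langle D_\lambda,v(k)-\hat v\rangle\le0$. Assign $r$ to the first such server, and add $v(k)-\hat v$ to $D_\lambda$.

Call a finite run \emph{good} if at least $N/2$ servers were admissible at each of its insertions. We prove three claims about good runs, and then deduce that every run is good.

\begin{claim}\label{cl:cap}
After a good run, every suffix $Y$ of the list satisfies $y_{k,(j,p)}(Y)\le2p+1\le\ln B^4$ for all $k$ and all $(j,p)\in\cT$. Moreover, no capacity is exceeded.
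\end{claim}

\begin{proof}
A deletion creates no new suffix. After $r$ is assigned to $k$, every suffix is an old suffix, possibly with $r$ added. Adding $r$ increases only the entries $y_{k,z}$ with $z\in S(r)$, each by less than $1$. So (A1) maintains the bound $2p+1$. Also, $e^{2p+1}\le e\cdot8^p\le e(32B)^3\le B^4$.

By (A3), a server has at most $8B$ jobs of the list. In coordinate $j$, the entries not represented by a type therefore add up to at most $1/4$. By~\eqref{eq:mean}, the other entries add up to at most $\frac12+\sum_{p\ge14}(2p+1)2^{-p}\le\frac34$.
\end{proof}

\begin{claim}\label{cl:D}
Throughout a good run, $\norm{D_\lambda}_2\le\sqrt{nq}\,B^4/N$ for every layer $\lambda$.
\end{claim}

\begin{proof}
By~\eqref{eq:grad}, Claim~\ref{cl:cap} and $\sum_z\pi_z=1$, both $v(k)$ and $\hat v$ lie in $[0,B^4/N]^q$. By the choice of $k$, an insertion into layer $\lambda$ increases $\norm{D_\lambda}_2^2$ by at most $\norm{v(k)-\hat v}_2^2\le q(B^4/N)^2$. By (L1), there have been at most $n$ such insertions since the last reset, or since the start if there was none.
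\end{proof}

\begin{claim}\label{cl:phi}
After a good run, $\Phi_z(Y)\le3$ for every suffix $Y$ of the list and every type $z$.
\end{claim}

\begin{proof}
Appending deletions to a good run gives a good run, so we may assume that $Y$ is the whole list. Let $r_1,r_2,\dots$ be the jobs of $Y$ in order of insertion, and put $Z_t=\{r_1,\dots,r_t\}$. Let $\lambda_t$ and $k_t$ be the layer and the server of $r_t$, and let $X_t$ be the list just before $r_t$ was inserted. Only first jobs are deleted, so $Z_{t-1}$ is a suffix of $X_t$, and $Z_t$ is a suffix of the list just after this insertion.

Let $c_t$ be the highest layer from which a job is deleted after the insertion of $r_t$, with $c_t=1$ if there is no such deletion. Then $c_1\ge c_2\ge\cdots$ and $X_t^{>c_t}\subseteq Z_{t-1}$. When a job of layer $c_t$ is deleted, the list has no job of a lower layer. Hence all jobs of $Z_t$ have layer at least $c_t$. In particular $\lambda_t\ge c_t$, and $Z_{t-1}\setminus X_t^{>c_t}$ consists of at most $n$ jobs of layer $c_t$. By (A2), these jobs are on distinct servers.

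Let $y^0=y(X_t^{>c_t})$, and let $y'$ be any point on the segment from $y(Z_{t-1})$ to $y(Z_t)$. We compare the gradients of $G$ at these two points. By the previous paragraph,
\[
-2\le-\frac{C(n+1)}N\le y'_{k,z}-y^0_{k,z}\le2,\qquad\sum_k|y'_{k,z}-y^0_{k,z}|\le(C+1)(n+1)\le2^{14}n .
\]
All entries of $y^0$ and $y'$ are at most $\ln B^4$ by Claim~\ref{cl:cap}. Therefore
\[
|\Phi_z(y')-\Phi_z(y^0)|\le\frac{2^{14}nB^4}N\le\frac1{2B}\qquad\text{for all }z,
\]
so $\pi_z(y')$ and $\pi_z(y^0)$ differ by a factor of at most $e$. By~\eqref{eq:grad}, $\partial_{k,z}G(y')$ and $\partial_{k,z}G(y^0)$ differ by a factor of at most $e^3$. By the mean value theorem and $C\ge8e^6$, there is a point $y'$ on the segment with
\begin{equation}\label{eq:step}
\begin{split}
G(Z_t)-G(Z_{t-1})&=\pr(y',r_t,k_t)-C\,\apr(y',r_t)\\
&\le e^3\big(\pr(y^0,r_t,k_t)-8\,\apr(y^0,r_t)\big).
\end{split}
\end{equation}

If $\lambda_t=c_t$, the last expression is at most $0$ by (A4). Suppose that $\lambda_t>c_t$, and consider the vectors $v(k_t)$ and $\hat v$ computed when $r_t$ was inserted. We have $v(k_t)_{c_t}=\pr(y^0,r_t,k_t)$. At least half of the servers were admissible, so $\hat v_{c_t}\le2\,\apr(y^0,r_t)$. Thus~\eqref{eq:step} is at most $e^3\Delta_t$, where $\Delta_t=(v(k_t)-\hat v)_{c_t}$ is the change that $r_t$ made to coordinate $c_t$ of $D_{\lambda_t}$.

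Fix a pair $\lambda>c$ that occurs as $(\lambda_t,c_t)$, and let $t'$ and $t''$ be its first and last occurrence. No job of layer $\lambda$ is deleted after the insertion of $r_{t'}$. So $D_\lambda$ is not reset after that insertion, and every job inserted into layer $\lambda$ from $r_{t'}$ to $r_{t''}$ is some $r_t$. For each of these jobs $c_t=c$, by monotonicity. Hence the sum of $\Delta_t$ over all occurrences of $(\lambda,c)$ is a difference of two values of $(D_\lambda)_c$. By Claim~\ref{cl:D}, it is at most $2\sqrt{nq}\,B^4/N$.

There are at most $q^2/2$ pairs. Summing~\eqref{eq:step} over $t$ gives
\[
\Phi_z(Y)\le G(Y)\le G(0)+e^3q^2\sqrt{nq}\,\frac{B^4}N\le2+e^3B^{-1/2}\le3.\qedhere
\]
\end{proof}

It remains to show that a good run stays good after one more insertion. Let $X$ be the current list and $r$ the new job. Condition (A2) fails for at most $n\le N/8$ servers. Since $|X|\le nq\le BN$, condition (A3) fails for at most $N/8$ servers. So does (A4), by Markov's inequality.

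For (A1), fix $z=(j,p)\in S(r)$, and group the suffixes $Y$ of $X$ by the integer part of $Cx_z(Y)/N$. By~\eqref{eq:mean}, there are at most $2^{p-1}+1\le2^p$ groups. If $Y'$ is the longest suffix in the group of $Y$, then $y_{k,z}(Y')\ge y_{k,z}(Y)-1$ for all $k$. So a server that violates (A1) for $z$ has $y_{k,z}(Y')>2p-1$ for one of at most $2^p$ suffixes $Y'$. By Claim~\ref{cl:phi} and Markov's inequality, the number of such servers is at most
\[
2^p\cdot3Ne^{1-2p}\le9N\cdot2^{-p}.
\]
By~\eqref{eq:job}, condition (A1) fails for at most $18\theta N\le N/8$ servers in total.

So at least $N/2$ servers are admissible. By induction every run is good, and the lemma follows from Claim~\ref{cl:cap}.
\end{proof}

\subsection{The algorithm}

The parameters of \Pool depend only on $d$:
\[
h=\Big\lceil\frac{\log2d}{100}\Big\rceil,\quad\beta=2^h,\quad\delta=\frac1{2\beta\ln(4hd)},\quad B=\max\{2^{17},\lceil h/\delta\rceil\},\quad P=B^{38}.
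\]
Note that $B\ge2\ln d$. Since $\beta\le2(2d)^{1/100}$ and $B=O(\beta\log^22d)$, we have
\begin{equation}\label{eq:param}
P\beta=O(d^{39/100}\log^{76}2d)=O(d).
\end{equation}

\Pool uses the thresholds $\tau_i=\theta$ and treats heavy jobs as in Section~\ref{sec:band}. The rest of this subsection concerns only light jobs.

For $b\ge0$, \emph{block} $b$ consists of the levels $bh+1,\dots,(b+1)h$. Put $u_b=2^{bh}$. A job $r$ of block $b$ satisfies
\begin{equation}\label{eq:dur}
u_b/3<\ell(r)\le\beta u_b/3 .
\end{equation}
Let $f^+(r)$ be the smallest point of $\Gamma_{bh}$ that is at least $f(r)$. Then $f^+(r)<f(r)+u_b$, and $f^+(r)$ is at most the right endpoint of $I(r)$. We say that $r$ is \emph{held} from the moment it is revealed until, but not including, time $f^+(r)$. \Pool reserves space for a job while it is held. It pays, as always, only for servers that have an active job.

\begin{lemma}\label{lem:held}
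At any moment, the held jobs of one block have total weight at most $\theta h$ and at most $\beta$ distinct values of $f^+$. If $r$ and $r'$ are both held and $r$ is in a lower block than $r'$, then $f^+(r)\le f^+(r')$.
\end{lemma}

\begin{proof}
The cell of a held job contains the current time $t$. So the held jobs of block $b$ belong to at most $h$ cells, which gives the weight bound. These cells lie in one cell of level $(b+1)h$, which leaves at most $\beta$ possible values of $f^+$. Finally, $f^+(r')$ is a point of $\Gamma_{i(r)}$ by Lemma~\ref{lem:grid}, and it is larger than $t\in I(r)$. So it is at least the right endpoint of $I(r)$.
\end{proof}

The \emph{scale} of an arriving job $r$ is the least $m\in\{1,2,4,\dots\}$ such that the held jobs of its block, including $r$, have total size at most $m$ in every coordinate. By Lemma~\ref{lem:held}, $m\le\max\{1,2\theta h\}\le h$. At any moment,
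\begin{equation}\label{eq:scale}
\text{the held jobs of block $b$ and scale $m$ have total size at most $m$ in every coordinate,}
\end{equation}
because they were all held when the last of them arrived. Call $r$ \emph{tiny} if $\norm{s(r)}_\infty\le\delta$, and \emph{coarse} otherwise.

\medskip
\noindent\textbf{\Pool:} Send a light job of block $b$ and scale $m$ to \emph{pool} $(\lfloor b/P\rfloor,m)$. A pool $(g,m)$ has $4m$ servers for the tiny jobs of each of its $P$ blocks, and $mP/\theta$ servers shared by all its coarse jobs. Within a pool, assign jobs as in the proof of the next lemma.

\begin{lemma}\label{lem:pool}
The jobs of pool $(g,m)$ can be assigned online and deterministically to its servers, of which there are at most $2^{15}mP$, without exceeding any capacity.
\end{lemma}

\begin{proof}
\emph{Coarse jobs.} List the held coarse jobs of the pool in increasing order of $f^+$, breaking ties first by block and then by order of arrival. Jobs leave this list from the front, and the position of a new job is known on arrival. By Lemma~\ref{lem:held}, blocks are nondecreasing along the list, and each block has at most $\theta h/\delta\le B$ jobs in it. Divide the $P$ blocks into $B^7$ layers of $B^{31}$ consecutive blocks each. Then (L1) holds. Condition (L2) holds because the jobs are light. By~\eqref{eq:scale}, condition (L3) holds with $N=mP/\theta\ge B^{38}$. Now apply Lemma~\ref{lem:list}.

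\emph{Tiny jobs.} Fix a block and its $4m$ servers. A \emph{family} consists of the tiny jobs of this block and scale that have the same value of $f^+$. Each family is balanced separately. Let $x_{k,j}$ be the total size in coordinate $j$ of the jobs of the family placed so far on server $k$, and let $x_j=\sum_kx_{k,j}$. Assign each new job of the family so as to minimize
\[
\Psi=\sum_{k,j}\exp\Big(\frac1\delta\Big(x_{k,j}-\frac{x_j}{2m}\Big)\Big).
\]
Suppose that the new job $r$ were put on a uniformly random server, and let $\zeta=s(r)_j/\delta\in[0,1]$. Since $e^\zeta-1\le2\zeta$, the term $(k,j)$ would be multiplied in expectation by
\[
\Big(1+\frac{e^\zeta-1}{4m}\Big)e^{-\zeta/(2m)}\le1 .
\]
So $\Psi$ never exceeds its initial value $4md$, and $x_{k,j}\le x_j/(2m)+\delta\ln(4md)$. At most $\beta$ families are held at any moment. By~\eqref{eq:scale}, the load of a server in each coordinate is at most $\frac12+\beta\delta\ln(4hd)=1$.
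\end{proof}

\subsection{The cost}\label{sec:cost}

For $m\in\{1,2,4,\dots\}$, let $E_m$ be the set of times $t$ with $\lceil\norm{s(\sigma,t)}_\infty\rceil\ge m/20$. It is a finite union of bounded intervals, and we call its maximal intervals \emph{components}. The powers of two up to $x$ sum to at most $2x$, so
\begin{equation}\label{eq:cake}
\sum_mm\,|E_m|\le40\LB(\sigma).
\end{equation}

\begin{lemma}\label{lem:witness}
Let $r$ be a light job of block $b$ and scale $m$. Then $E_m$ has a component $Q$ with $|Q|\ge u_b/6$ such that all of $[a(r),f(r))$ lies within distance $\beta u_b$ of $Q$.
\end{lemma}

\begin{proof}
Write $u=u_b$ and $t=a(r)$. If $m=1$, take the component that contains $[a(r),f(r))$ and use~\eqref{eq:dur}.

Let $m\ge2$. The jobs of block $b$ held when $r$ arrives, including $r$, have total size more than $m/2$ in some coordinate $j$. Each of them arrives no later than $t$, finishes after $t-u$, and has duration more than $u/3$. Each is therefore active on a subinterval of $[t-4u/3,\,t+u/3)$ of length at least $u/3$. Cut this window into ten pieces of length $u/6$. Each of the jobs is active throughout at least one piece. So on some piece the load in coordinate $j$ exceeds $m/20$ throughout. Let $Q$ be the component that contains this piece. By~\eqref{eq:dur}, every point of $[a(r),f(r))$ is within distance $(4+\beta)u/3\le\beta u$ of $Q$.
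\end{proof}

\begin{theorem}\label{thm:pool}
\Pool costs $O(d+\log\mu/\log2d)\cdot\LB(\sigma)$.
\end{theorem}

\begin{proof}
The heavy jobs cost $O(d)\cdot\LB(\sigma)$ by Lemma~\ref{lem:heavy}. Let $U_{g,m}$ be the set of times at which pool $(g,m)$ has an active job. By Lemma~\ref{lem:pool}, the light jobs cost at most $2^{15}P\sum_mm\sum_g|U_{g,m}|$.

Fix $m$. At most $1+L/(hP)$ values of $g$ occur, so
\[
\sum_g|U_{g,m}\cap E_m|\le\Big(1+\frac L{hP}\Big)|E_m| .
\]
To bound the rest, charge each light job of scale $m$ to the component given by Lemma~\ref{lem:witness}. The jobs of block $b$ charged to $Q$ cover a set of measure at most $2\beta u_b$ outside $Q$, and such jobs exist only if $u_b\le6|Q|$. Since $u_{b+1}\ge2u_b$,
\[
\sum_g|U_{g,m}\setminus E_m|\le\sum_Q\ \sum_{b:\,u_b\le6|Q|}2\beta u_b\le24\beta\,|E_m| .
\]
By~\eqref{eq:cake}, the light jobs cost $O(P\beta+L/h)\cdot\LB(\sigma)$. The theorem follows from~\eqref{eq:param} and $L/h=O(1+\log\mu/\log2d)$.
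\end{proof}

\begin{corollary}\label{cor:upper}
There is a deterministic clairvoyant algorithm that does not know $\mu$ and whose strict competitive ratio is $O(d+\min\{\log\mu/\log2d,\sqrt{d\log\mu}\})$.
\end{corollary}

\begin{proof}
Give a job $r$ to \Pool if $\log\ell(r)\le d\log^22d$, and to \Band otherwise. Neither algorithm uses $\mu$. If $\log\mu\le d\log^22d$, then only \Pool is used and the minimum is its first term, so Theorem~\ref{thm:pool} applies. Otherwise the minimum is $\sqrt{d\log\mu}\ge d\log2d$. In that case \Pool costs $O(d\log2d)\cdot\LB(\sigma)$ on the jobs it receives, and Theorem~\ref{thm:band} covers the other jobs.
\end{proof}

\section{Lower Bounds for Randomized Algorithms}\label{sec:lower}

Both bounds use Yao's principle in the following form. Suppose that for each $T$ there is a finitely supported distribution of inputs on which every deterministic algorithm has expected cost at least $A_T$, while $\Ex[\OPT]\le O_T$. If $A_T\to\infty$, then every randomized algorithm has asymptotic ratio at least $\liminf_TA_T/O_T$. This follows by averaging the definition of competitiveness over the distribution.

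\subsection{Random bursts}

\begin{theorem}\label{thm:burst}
Let $d\ge1$, $\mu\ge1$ and $H=\lfloor\log\mu\rfloor+1$. Every randomized algorithm for clairvoyant $d$-dimensional \RSiC has asymptotic competitive ratio at least
\[
\frac H{4\big(1+3\ln d+9\sqrt{H/d}\big)}\ \ge\ \frac1{48}\min\Big\{\frac H{\log2d},\ \sqrt{dH}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $K=\lceil\sqrt{H/d}\,\rceil$. A \emph{burst} of \emph{height} $i\in\{0,\dots,H-1\}$ and \emph{direction} $j\in[d]$ consists of $i+1$ jobs with the same arrival time and durations $1,2,4,\dots,2^i$, revealed in this order. Each has size $1/(2K)$ in coordinate $j$ and $0$ elsewhere.

At each time $t\in\{0,\dots,T-1\}$, independently, we choose a uniformly random direction. We then release a burst of height $i$ in this direction with probability $2^{-i}/(2K)$, for $0\le i<H$. With the remaining probability we release nothing.

\emph{The online cost.} Fix a deterministic algorithm. Call a server \emph{old at time $t$} if it has a job that arrived before $t$ and is active at $t$. Regard any other server that receives a job at time $t$ as newly rented at $t$. Let $M_t$ be the number of old servers. They remain active throughout $[t,t+1)$, so $\sum_tM_t\le\ALG$.

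Condition on the input before time $t$ and on the direction chosen at time $t$. Consider what the algorithm would do with a burst of the maximum height. It can put at most $2KM_t$ of the $H$ jobs on old servers. So for at least $H-2KM_t$ values of $i$, the job of duration $2^i$ goes to a server rented at $t$. The algorithm makes the same decision if the burst has height exactly $i$, and that server then costs at least $2^i$. Hence the servers rented at $t$ have conditional expected cost at least
\[
(H-2KM_t)\cdot\frac1{2K}=\frac H{2K}-M_t .
\]
Summing over $t$ gives $\Ex[\ALG]\ge TH/(2K)-\Ex[\ALG]$, that is,
\begin{equation}\label{eq:alg}
\Ex[\ALG]\ge\frac{TH}{4K}.
\end{equation}

\emph{The offline cost.} Let $n_j(t)$ be the number of jobs of direction $j$ active at time $t$. From the jobs of direction $j$, remove an inclusion-minimal subset whose intervals have the same union as the whole set. Repeat this with the remaining jobs until none is left. By minimality, each subset has at most two active jobs at any time. A time covered by the $k$-th subset is covered by all earlier subsets, so $n_j(t)\ge k$ at that time.

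For every direction, put the subsets numbered $(g-1)K+1,\dots,gK$ on server $g$. This respects the capacities, and server $g$ is active at time $t$ only if $\max_jn_j(t)>(g-1)K$. All jobs are active within $[0,T+\mu)$, so
\begin{equation}\label{eq:opt}
\OPT\le\int_0^{T+\mu}\Big(1+\frac1K\max_jn_j(t)\Big)dt .
\end{equation}

The functions $n_j$ change only at integer times. Fix an integer $t$ and a direction $j$. For an integer $x\ge0$, let $Y_x$ be the contribution to $n_j(t)$ of the burst released at time $t-x$, and let $i_x$ be the least $i\ge0$ with $2^i>x$. The variables $Y_x$ are independent, and $Y_x=0$ if $i_x\ge H$. For $y\ge1$, the event $Y_x=y$ requires direction $j$ and height $i_x+y-1$. So it has probability at most $2^{-i_x-y}/(Kd)$, and
\[
\Ex\big[(3/2)^{Y_x}\big]\le1+\frac{2^{-i_x}}{Kd}\sum_{y\ge1}(3/4)^y\le\exp\Big(\frac{3\cdot2^{-i_x}}{Kd}\Big).
\]
At most $2^i$ values of $x$ have $i_x=i$. Therefore $\Ex[(3/2)^{n_j(t)}]\le\exp(3H/(Kd))$. Summing over $j$ and applying Jensen's inequality, we get
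\[
\Ex\big[\max_jn_j(t)\big]\le\frac{\ln d+3H/(Kd)}{\ln(3/2)}\le3\ln d+\frac{8H}{Kd}.
\]
With~\eqref{eq:opt} and the choice of $K$, this gives
\[
\Ex[\OPT]\le\frac{T+\mu}K\Big(K+3\ln d+\frac{8H}{Kd}\Big)\le\frac{T+\mu}K\Big(1+3\ln d+9\sqrt{H/d}\Big).
\]
Compare with~\eqref{eq:alg} and let $T\to\infty$. The second inequality of the theorem follows from $1+3\ln d\le3\log2d$.
\end{proof}

\begin{corollary}
Every randomized algorithm for one-dimensional clairvoyant \RSiC has competitive ratio $\Omega(\sqrt{\log\mu})$.
\end{corollary}

\subsection{Jobs of equal duration}

As in~\cite{HS}, the next construction hides an offline solution and fixes the relevant part of it only after the algorithm has acted.

\begin{proposition}\label{prop:static}
Every randomized algorithm for clairvoyant $d$-dimensional \RSiC has asymptotic competitive ratio at least $\lfloor d/2\rfloor/6$, even if $\mu=1$.
\end{proposition}

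\begin{proof}
Let $k=\lfloor d/2\rfloor$, and assume $k\ge1$. All jobs arrive at time $0$ and have duration $1$. They are revealed in $k$ phases of $2^k$ jobs each. Phase $j$ has one \emph{group} of $2^{k-j+1}$ jobs for each string $g\in\{0,1\}^{j-1}$.

\emph{Points and labels.} Each job has a \emph{point} in $(0,1)$. Group $g$ starts with the open interval of length $2^{1-j}$ whose left endpoint is $0.g$ in binary. The next job of the group takes the midpoint of the current interval. After that job is assigned, a fair coin selects one of the two open halves as the new current interval.

At the end of a phase, sort its jobs by their points and give them the \emph{labels} $\{0,1\}^k$ in lexicographic order. The jobs of group $g$ receive exactly the labels that begin with $g$. Call a job \emph{early} if it is revealed in the first half of its group. The coin tossed after an early job puts all later jobs of the group, which make up at least half of it, on one side of that job. So the $j$-th bit of the label of an early job of phase $j$ is $0$ if this coin selects the upper half, and $1$ otherwise.

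\emph{Sizes.} All points are multiples of $1/M$, where $M=2^{k+2^k}$. Put $\phi(x)=(3k)^{-Mx}$. Consider a job of phase $j$ and group $g$ with point $x$. In coordinates $2j-1$ and $2j$ its size is
\[
1-k\phi(x)\quad\text{and}\quad1-k\phi(1-x).
\]
For $i<j$, let $x_i^-$ and $x_i^+$ be the smallest and largest point of a job of phase $i$ whose label begins with $g$. In coordinates $2i-1$ and $2i$ the size is $\phi(x_i^+)$ and $\phi(1-x_i^-)$. All other entries are $0$. These sizes have three properties.
\begin{enumerate}
\item Two jobs of phase $j$ cannot share a server, since each has size at least $2/3$ in coordinate $2j$.
\item A job of group $g$ cannot share a server with a job of an earlier phase $i$ whose label does not begin with $g$. Indeed, the point $x'$ of the earlier job lies outside $[x_i^-,x_i^+]$. If $x'>x_i^+$, then $\phi(x_i^+)\ge3k\phi(x')$, and coordinate $2i-1$ overflows. If $x'<x_i^-$, then coordinate $2i$ overflows in the same way.
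\item The $k$ jobs with a common label fit on one server. Indeed, if the one from phase $i$ has point $x'$, then each later one has size at most $\phi(x')$ in coordinate $2i-1$ and at most $\phi(1-x')$ in coordinate $2i$.
\end{enumerate}
By the third property, $\OPT\le2^k$.

\emph{The online cost.} Fix a deterministic algorithm. Its cost $\ALG$ is the number of servers it uses. Suppose that it puts an early job $r$ of phase $j$ on a nonempty server. The first job $r'$ of that server is from an earlier phase, so its label is already fixed. Conditional on the past, the labels of $r$ and $r'$ differ in bit $j$ with probability $1/2$. If they do, the first two properties show that the server can accept no further job. This happens at most once per server.

So the expected number of early jobs put on nonempty servers is at most $2\Ex[\ALG]$. At most $\ALG$ early jobs are put on empty servers. There are $k2^{k-1}$ early jobs, and hence $\Ex[\ALG]\ge k2^k/6$. To obtain the asymptotic bound, release independent copies of the construction at times $0,1,\dots,T-1$.
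\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Corollary~\ref{cor:upper}. Every competitive ratio is at least $1$, so Proposition~\ref{prop:static} gives a lower bound of $\Omega(d)$. Theorem~\ref{thm:burst} gives the other term, and the larger of two bounds is at least half their sum.
\end{proof}

\section{Conclusion and open problems}\label{sec:conclusion}

We determined the competitive ratio of clairvoyant \RSiC for all $d$ and $\mu$, up to a constant factor, and showed that randomization improves it by at most a constant factor. The direct-sum theorem of~\cite{LMNP} is exact for lifted algorithms, but the problem itself is easier than the product bound suggests. Its ratio is $O(d)$ exactly when $\log\mu=O(d\log2d)$. Several questions remain.

\begin{itemize}
\item \Band is simple and is always within a factor $O(\sqrt{\log2d})$ of the optimal ratio. Is there an equally simple algorithm, with a moderate constant, that matches the bound of \Pool?

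\item For fixed $d$, does the optimal ratio divided by $\sqrt{\log\mu}$ converge as $\mu\to\infty$? If so, does randomization change the limit?

\item What is the optimal ratio if every entry of every size is at most $\varepsilon$, or if the online servers have larger capacity than the offline ones?
\end{itemize}

\end{document}
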